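\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\y{\mathbf y}
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact rate of convergence and fluctuations for sample correlation matrices from large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sample correlation matrix of $m\asymp n^k$ vectors, each a tensor product of $k$ independent copies of an exchangeable vector in $\bC^n$. For $k\to\infty$ we find the leading term of the error in the Mar\v{c}enko--Pastur law, at the level of Stieltjes transforms, and we prove a central limit theorem. No moment of the entries is needed. We assume instead a bound on their self-normalized sum, asymptotic isotropy, a non-degeneracy condition, and that either $n\to\infty$ or the entries have symmetric signs. These assumptions hold for i.i.d.\ centered entries with finite variance when $n\to\infty$ and $k=O(n)$. The error has exact order $k/n^3$ for i.i.d.\ centered skewed entries with four moments and $k=o(n^3)$, and $(2/(n+1))^k$ for complex Gaussian entries and any $n\ge2$. For i.i.d.\ real symmetric entries with regularly varying tails of index $a\in(0,2)$ and $n\to\infty$, it is $(1-a/2+o(1))^{2k}$.
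\end{abstract}

\section{Introduction}

Let $n\ge 2$, and let $\y=(\xi_1,\ldots,\xi_n)$ be a random vector in $\bC^n\setminus\{0\}$ with exchangeable entries. In the main example the entries are i.i.d.\ copies of a variable $\xi$, conditioned on $\y\ne0$. Take independent copies $\y_\alpha^{(l)}$ of $\y$, for $1\le\alpha\le m$ and $1\le l\le k$, and put
\[
Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)},\qquad x_\alpha=Y_\alpha/\|Y_\alpha\|\in\bC^N,\qquad N=n^k .
\]
Given positive weights $\tau_1,\tau_2,\ldots$, the \emph{sample correlation matrix} is
\begin{equation}\label{eq-M}
M=\sum_{\alpha=1}^m\tau_\alpha x_\alpha x_\alpha^* .
\end{equation}
We write $F^M$ for its empirical spectral distribution (ESD), $R(z)=(M-z)^{-1}$ for its resolvent, and $\tr$ for the normalized trace. Thus $\tr R(z)$ is the Stieltjes transform of $F^M$.

Limits are taken along a sequence of distinct pairs $(n,k)$, so that $N\to\infty$. The law of $\y$ may vary along the sequence. We assume that, for some constant $A$,
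\begin{equation}\label{eq-ratio}
\frac mN\to c\in(0,\infty),\qquad \frac1m\sum_{\alpha=1}^m\tau_\alpha^p\to m_p\le A^pp^p\quad(p=1,2,\ldots).
\end{equation}
The Mar\v{c}enko--Pastur law $F_N$ with these weights is the distribution whose Stieltjes transform $s=s(z)$ solves
\begin{equation}\label{eq-MP}
1+zs=W,\qquad\text{where}\quad W=\frac1N\sum_{\alpha=1}^m w_\alpha,\quad w_\alpha=\frac{\tau_\alpha s}{1+\tau_\alpha s}.
\end{equation}
It converges to a law $F_c$, which for $\tau_\alpha\equiv1$ is the standard Mar\v{c}enko--Pastur law. Since the convergence in \eqref{eq-ratio} can be arbitrarily slow, we compare $F^M$ with $F_N$.

The size of $F^M-F_N$ matters in statistics, where a spectral test is calibrated by its bias and its fluctuations. For $k=1$ much is known. The limit of the ESD was found in \cite{MP} for covariance matrices and in \cite{Jiang} for correlation matrices, and \cite{HY} shows that it changes for entries of tail index below two. Central limit theorems were proved in \cite{BS04} for covariance matrices and in \cite{GHPY,LPXZ} for correlation matrices.

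The case $k\ge2$ arises in quantum information theory, where \eqref{eq-M} is an unnormalized mixture of random product states of $k$ particles. Ambainis, Harrow and Hastings \cite{AHH} obtained the Mar\v{c}enko--Pastur law for fixed $k$ and spherical or Gaussian $\y$. For the covariance matrix, in which $Y_\alpha$ is divided by $\sqrt N$, Lytova \cite{Lytova} treated $k=o(n)$, and Collins, Yao and Yuan \cite{CYY} treated $k=O(n)$. Yuan allowed any growth of $k$ for entries of modulus one \cite{Y24}, and computed moment asymptotics for more general entries \cite{Y26b}. For the correlation matrix \eqref{eq-M}, Yuan \cite{Y26} proved that $F^M\to F_c$ in probability if the entries are i.i.d., centered and have all moments, and $k=o(n)$. This is the theorem that we improve.

Fluctuations in the tensor model have been studied for $k=2$. Lytova \cite{Lytova} proved a central limit theorem on the scale $\sqrt n$, whose variance vanishes for spherical base vectors. Dembczak-Ko{\l}odziejczyk \cite{DK} proved one for traces of the resolvent when the base vectors are uniform on the real sphere.

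The proof in \cite{Y26} compares $M$ with the covariance matrix. It needs $\|Y_\alpha\|^2/N$ to be close to one, and the cost of the comparison is far larger than the true error. We work with $M$ directly. Let $u=\y/\|\y\|$, and set
\[
T=\Big|\sum_{i=1}^nu_i\Big|^2,\qquad \gamma=\bE T-1,\qquad \nu=\Var T,\qquad \vartheta=\bE\sum_{i=1}^n|u_i|^4,\qquad \delta=\frac{k\gamma^2}{n}.
\]
We make the following assumptions, with constants $C_0,\varepsilon>0$.
\begin{enumerate}
\item[(A1)] $\bE T^4\le C_0$ and $\delta\to0$.
\item[(A2)] $\max\{\vartheta,\,2(1-\vartheta)/(n-1)\}\le1-\varepsilon$ and $\vartheta^k\to0$.
\item[(A3)] Either $n\to\infty$, or $\y$ is \emph{unconditional}, meaning that its law is invariant under changes of sign of its entries.
\end{enumerate}
The number $\delta$ measures the anisotropy of $x_1$, and $\vartheta^k$ is the expected sum of the fourth powers of the moduli of its coordinates. The second term in the maximum is at most $2/n$, so it matters only for $n=2$. If $\y$ is unconditional, then $\gamma=0$ and (A1) follows from Khintchine's inequality.

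Let $G_{\alpha\beta}=|x_\alpha^*x_\beta|^2$ and $G=G_{12}$. The scales of the error and of the fluctuations are
\[
r=\frac\kappa N+\delta,\qquad \sigma^2=\kappa+\frac{N\delta}{n},\qquad\text{where}\quad \kappa=N^2\,\bE G^2 .
\]
With primes denoting derivatives in $z$, define
\[
\omega=\frac{W}{1+\gamma W},\qquad \phi_{\alpha\beta}=\frac{(w_\alpha w_\beta)'\,G_{\alpha\beta}}{1-w_\alpha w_\beta G_{\alpha\beta}},
\]
and
\begin{align}
\cM(z)&=\delta\,\omega W'+\frac1N\sum_{\alpha<\beta}w_\alpha w_\beta\,\bE[G_{\alpha\beta}\phi_{\alpha\beta}],\label{eq-mean}\\
\mathcal C(z_1,z_2)&=\frac{\nu\delta}{n}\sum_\alpha(\omega w_\alpha)'(z_1)\,(\omega w_\alpha)'(z_2)+\sum_{\alpha<\beta}\bE[\phi_{\alpha\beta}(z_1)\phi_{\alpha\beta}(z_2)].\label{eq-cov}
\end{align}
Throughout, $\Cov$ is bilinear, $\Var Z=\bE|Z-\bE Z|^2$, and $o_{L^2}(t)$ is a random variable whose $L^2$ norm is $o(t)$. Our main result is as follows.

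\begin{theorem}\label{Thm}
Assume \eqref{eq-ratio} and (A1)--(A3), and let $z,z_1,z_2,\ldots\in\bC\setminus\bR$ be fixed.
\begin{enumerate}[(i)]
\item We have $r\to0$, and $F^M\to F_c$ weakly, almost surely. Moreover,
\[
\bE\tr R(z)-s(z)=O(r),\qquad \Var\Tr R(z)=O(\sigma^2).
\]
\item Suppose that $\sigma\to\infty$, which is always the case if $k\to\infty$. Then
\[
\tr R(z)-s(z)=\cM(z)+o_{L^2}(r).
\]
If $m_1>0$, there is $z$ with $\liminf|\cM(z)|/r>0$, so the rate $r$ is exact.
\item Suppose that $\sigma\to\infty$. Then
\[
\Cov\big(\Tr R(z_1),\Tr R(z_2)\big)=\mathcal C(z_1,z_2)+o(\sigma^2).
\]
The vector $\sigma^{-1}(\Tr R(z_j)-\bE\Tr R(z_j))_{j\le d}\in\bR^{2d}$ is asymptotically normal: along any subsequence on which its covariance matrix converges, it converges in law to the centered Gaussian vector with the limiting covariance.
\end{enumerate}
\end{theorem}

When $\sigma$ stays bounded, which forces $k$ to be bounded, we prove only (i). It then gives an error $O(1/N)$.

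The first corollary evaluates $r$ for i.i.d.\ entries. Part (a) contains the theorem of \cite{Y26}, and part (b) contains its corollary on uniform unit vectors. We write $\mu=\bE[\xi|\xi|^2]$ when this exists.

\begin{corollary}\label{Coro1}
Let the entries of $\y$ be i.i.d.\ copies of a fixed $\xi$, and assume \eqref{eq-ratio}. Then (A1)--(A3) hold in each of the following cases.
\begin{enumerate}[(a)]
\item $\bE\xi=0$, $\bE|\xi|^2=1$, $n\to\infty$ and $k=O(n)$. If $\bE|\xi|^3<\infty$, then $k=o(n^3)$ suffices. If $\bE|\xi|^4<\infty$, then
\[
r=\Big(\frac{2+|\bE\xi^2|^4+o(1)}{n}\Big)^k+\big(4|\mu|^4+o(1)\big)\frac{k}{n^3}.
\]
\item $\xi$ is symmetric, $\bE|\xi|^2=1$, and $n\ge3$ and $k$ are arbitrary. The value $n=2$ is also allowed if $|\xi|$ is not constant. For standard complex Gaussian $\xi$, $r=(2/(n+1))^k$.
\item $\xi$ is real and symmetric, $\bP(|\xi|>t)$ is regularly varying with index $-a$ for some $a\in(0,2)$, and $n,k\to\infty$. Here $r=(1-a/2+o(1))^{2k}$.
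\end{enumerate}
\end{corollary}

For equal weights and light tails the formulas become very simple. For a function $f$ and $p\ge1$, put
\[
f_p=\frac1\pi\int_0^\pi f(1+c+2\sqrt c\cos t)\cos(pt)\,dt .
\]

\begin{corollary}\label{Coro2}
Let $\tau_\alpha\equiv1$ and $m/N\to c\in(0,\infty)$, and let $f\in C_c^\infty(\bR)$ be real. Let the entries of $\y$ be i.i.d.\ copies of a fixed $\xi$ with $\bE\xi=0$, $\bE|\xi|^2=1$ and $\bE|\xi|^4<\infty$. In each case below, the first limit holds in $L^2$ and the second in law.
\begin{enumerate}[(a)]
\item If $\mu\ne0$, $n\to\infty$ and $5\le k=o(n^3)$, then
\begin{gather*}
\frac{n^3}{k}\int f\,d(F^M-F_N)\to4c|\mu|^4f_2,\\
\frac{\Tr f(M)-\bE\Tr f(M)}{\sqrt{kn^{k-4}}}\to\mathcal N\big(0,\,16c|\mu|^4(1+|\bE\xi^2|^2)f_2^2\big).
\end{gather*}
\item In the setting of Corollary \ref{Coro1}(b), if $k\to\infty$, then
\[
\frac N\kappa\int f\,d(F^M-F_N)\to f_4,\qquad \frac{\Tr f(M)-\bE\Tr f(M)}{\sqrt\kappa}\to\mathcal N(0,2f_2^2).
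\]
\end{enumerate}
\end{corollary}

We use the resolvent and martingale method of \cite{BS04,Lytova}. The main point is that, to leading order, two samples interact only through $G_{\alpha\beta}$. As a result, the centered trace of $R$ is close to a $U$-statistic of order two, whose normality follows by the martingale argument of Hall \cite{Hall}.

Section \ref{sec-pre} collects the standard tools. Section \ref{sec-proofs} contains the proofs of the theorem and of the corollaries.

\section{Preliminaries}\label{sec-pre}

Let $c>0$, and let $H$ be a probability measure on $[0,\infty)$. By \cite{MP,SB95}, for $z\in\bC^+$ the equation $1+zs=c\int\tau s(1+\tau s)^{-1}dH(\tau)$ has a unique solution $s(z)\in\bC^+$. This solution is the Stieltjes transform of a probability measure on $[0,\infty)$. Uniqueness gives the following well-known stability bound.

\begin{lemma}\label{Lem-stab}
Let $z,\tilde s\in\bC^+$, $\eta=\im z$ and $|\tilde s|\le1/\eta$. Put $\mathcal E=1+z\tilde s-c\int\tau\tilde s(1+\tau\tilde s)^{-1}dH(\tau)$. Then $|\tilde s-s(z)|\le4\eta^{-2}|\mathcal E/\tilde s|$.
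\end{lemma}

\begin{proof}
If $|\mathcal E/\tilde s|\le\eta/2$, then $\tilde s=s(z-\mathcal E/\tilde s)$ by uniqueness, and $|s'|\le4\eta^{-2}$ between the two arguments. Otherwise use $|\tilde s-s(z)|\le2/\eta$.
\end{proof}

By \eqref{eq-ratio} and Carleman's criterion, the empirical law of the weights converges to some $H$. Let $F_c$ be the law associated with $(c,H)$. Its Stieltjes transform solves \eqref{eq-MP} up to $o(1)$, so Lemma \ref{Lem-stab} gives $F_N\to F_c$.

The next lemma is immediate from the Hoeffding decomposition.

\begin{lemma}[\cite{ES}]\label{Lem-ES}
Let $Z\in L^2$ be a function of independent variables $x_1,\ldots,x_m$. Let $Q_\alpha$ be the identity minus integration over $x_\alpha$. If $Z_\alpha$ does not depend on $x_\alpha$, then $\Var Z\le\sum_\alpha\bE|Z-Z_\alpha|^2$. Also,
\[
\bE\Big|Z-\bE Z-\sum_\alpha\big(\bE[Z|x_\alpha]-\bE Z\big)\Big|^2\le\sum_{\alpha<\beta}\bE|Q_\alpha Q_\beta Z|^2 .
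\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.12 and Corollary 3.1]{HH}}]\label{Lem-mart}
Let $(d_\alpha)$ be martingale differences, and let $\mathcal V=\sum_\alpha\bE[|d_\alpha|^2|\mathcal F_{\alpha-1}]$. Then
\[
\bE\Big|\sum_\alpha d_\alpha\Big|^4\le C\Big(\bE\mathcal V^2+\sum_\alpha\bE|d_\alpha|^4\Big).
\]
For a real triangular array, if $\sum_\alpha\bE d_\alpha^4\to0$ and $\mathcal V$ tends in probability to a constant $v$, then $\sum_\alpha d_\alpha\to\mathcal N(0,v)$ in law.
\end{lemma}

The last lemma is used only for the corollaries.

\begin{lemma}\label{Lem-sn}
Let $\xi_1,\xi_2,\ldots$ be real and i.i.d., and read $0/0$ as $0$.
\begin{enumerate}[(a)]
\item (\cite{GGM}) If the variables $U_n=\sum_{i\le n}\xi_i/(\sum_{i\le n}\xi_i^2)^{1/2}$ are tight, then $\sup_n\bE e^{tU_n^2}<\infty$ for some $t>0$.
\item (\cite{AT}) If $\xi_1\ne0$ a.s.\ and $\bP(|\xi_1|>t)$ is regularly varying with index $-a\in(-2,0)$, then $\bE[\sum_{i\le n}\xi_i^4/(\sum_{i\le n}\xi_i^2)^2]\to1-a/2$.
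\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec-proofs}

Until the end of the proof of Theorem \ref{Thm} we assume \eqref{eq-ratio} and (A1)--(A3), and we take $N$ large. By passing to subsequences, we may suppose that $k\to\infty$ or that $k$ is constant. In the latter case $n\to\infty$ and $\vartheta\to0$.

Let $x,x'$ be two further independent copies of $x_1$. Each is a tensor product of $k$ independent copies of $u$. Put
\[
\Sigma=N\,\bE xx^*,\qquad X=\Sigma-I,\qquad h(x)=x^*\Sigma x-\bE x^*\Sigma x .
\]
Note that $\tr X=0$. We give matrices the Hilbert norm $|A|_2=(\tr A^*A)^{1/2}$, and write $\|A\|$ for the operator norm. Let $\cH$ be the $L^2$ space of the law of $x$, and define a map $\Psi$ from matrices to $\cH$ by $(\Psi A)(x)=x^*Ax$. Then $\Psi^*g=N\bE[g(x)xx^*]$. Hence $K=\Psi\Psi^*$ is the integral operator with kernel $N|x^*x'|^2$, and $\Tr K^2=\kappa$.

We denote by $\Sigma_1,\Psi_1,K_1,\kappa_1$ the same objects for $k=1$. Thus $\Sigma$, $\Psi$ and $K$ are the $k$th tensor powers of $\Sigma_1$, $\Psi_1$ and $K_1$, and $\kappa=\kappa_1^k$. Let $J$ be the $n\times n$ matrix of ones, and let $\cA$ be the algebra $\mathrm{span}\{I,J\}^{\otimes k}$. By exchangeability,
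\begin{equation}\label{eq-Sigma}
\Sigma_1=I+\frac{\gamma}{n-1}(J-I),\qquad u^*\Sigma_1u=1+\frac{\gamma(T-1)}{n-1}.
\end{equation}
We begin with estimates on a single sample vector.

\begin{lemma}\label{Lem-vector}
\begin{enumerate}[(a)]
\item There is $\lambda$ with $k\lambda\to0$ such that $\bE|v^*x|^4\le\lambda\|v\|^4/N$ for all $v\in\bC^N$. In particular, $\kappa\le\lambda N$ and $\|\Sigma\|^2\le\lambda N$.
\item $\|K\|=O(1)$, $\kappa\ge(4/3)^k$ and $\Tr K^4=O(1)+o(\kappa)$.
\item If $n\to\infty$, then $\Var(x^*Ax)\le C|A|_2^2/n$ for all $A\in\cA$.
\item $|X|_2^2=(1+o(1))\delta$, $\tr(\Sigma X^2)=O(\delta)$ and $|X(X-\gamma)|_2^2=o(\delta)$. Moreover, $\bE h^2=(\nu+o(1))\delta/n$ and $\bE h^4=o(\delta/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the constant functions of $u$, and let $Q=1-P$. The number $\rho=\|QK_1Q\|$ is the best constant in $\Var(u^*Au)\le\rho|A|_2^2$. We first show that
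\begin{equation}\label{eq-rho}
\limsup\rho<1,\qquad\text{and}\qquad\rho\to0\ \text{ if $k$ is constant.}
\end{equation}
The covariance matrix of $(|u_i|^2)_i$ has equal off-diagonal entries and zero row sums. Its norm is therefore $\bE|u_1|^4-\bE|u_1u_2|^2\le\vartheta/n$. So $\Var(u^*Au)\le\vartheta|A|_2^2$ for diagonal $A$.

Suppose that $\y$ is unconditional. Then the diagonal and off-diagonal parts of $A$ give uncorrelated forms. For $A$ with zero diagonal,
\[
\bE|u^*Au|^2=\sum_{i<j}\bE|A_{ij}\bar u_iu_j+A_{ji}\bar u_ju_i|^2\le\frac{2(1-\vartheta)}{n-1}|A|_2^2 .
\]
Thus (A2) gives \eqref{eq-rho}.

Suppose instead that $n\to\infty$. If $i,j,p,q$ take $d$ distinct values, then $\bE\bar u_iu_ju_p\bar u_q=O(n^{-d})$. To see this, sum the monomial over all injective choices of the $d$ values. By inclusion--exclusion, the result is a fixed linear combination of products of at most four sums $\sum_iu_i^{e}\bar u_i^{e'}$. Such a sum has modulus $\sqrt T$ if $e+e'=1$, and at most $1$ if $e+e'\ge2$. Exchangeability and (A1) give the bound. Consequently the matrix $(\bE\bar u_iu_ju_p\bar u_q)$, indexed by the pairs $i\ne j$ and $p\ne q$, has absolute row sums $O(n^{-2})$. Hence $\bE|u^*Au|^2\le C|A|_2^2/n$ for $A$ with zero diagonal. We get $\sqrt\rho\le\sqrt\vartheta+Cn^{-1/2}$, and \eqref{eq-rho} follows.

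(a) Let $\lambda_1$ be the supremum of $n\bE|v^*u|^4$ over unit vectors $v\in\bC^n$. Taking $A=vv^*-I/n$ gives
\[
\lambda_1\le\rho(1-1/n)+(1+|\gamma|)^2/n .
\]
By (A3), $\lambda_1$ has both properties in \eqref{eq-rho}. So $\lambda=\lambda_1^k$ satisfies $k\lambda\to0$. We now use the usual tensorization argument for hypercontractive inequalities. By Minkowski's inequality, $\bE\|\sum_iu_iv_i\|^4\le\lambda_1n^{-1}(\sum_i\|v_i\|^2)^2$ for vectors $v_i$ in any Euclidean space. Apply this to the $k$ factors of $x$ in turn.

(b) Put $a=\gamma/\sqrt{n-1}$ and $b=\sqrt{\nu/(n-1)}$, so that $ka^2\to0$. By \eqref{eq-Sigma}, the function $K_11=u^*\Sigma_1u$ has mean $1+a^2$ and standard deviation $|a|b$. Hence
\[
\langle g,K_1g\rangle\le(1+a^2)\|Pg\|^2+2|a|b\|Pg\|\|Qg\|+\rho\|Qg\|^2\le\Big(1+a^2+\frac{a^2b^2}{1-\rho}\Big)\|g\|^2 .
\]
Thus $1\le\|K_1\|\le1+Ca^2$ and $\|K\|\to1$.

The matrix $S=\bE(uu^*)^{\otimes2}$ has trace one and rank at most $n(n+1)/2$. This gives the Welch bound $\kappa_1=n^2\Tr S^2\ge2n/(n+1)\ge4/3$.

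All eigenvalues of $K_1$ except the largest are at most $\rho$, so
\[
\Tr K_1^4\le1+o(1)+\rho^2(\kappa_1-1).
\]
In particular, $\Tr K_1^4/\kappa_1\le1-(1-\rho^2)/4+o(1)$. If $k\to\infty$, this gives $\Tr K^4=o(\kappa)$. If $k$ is constant, then $\rho\to0$ and the display gives $\Tr K^4=O(1)+o(\kappa)$.

(c) The matrices $I$ and $(J-I)/\sqrt{n-1}$ are orthonormal. Their images under $\Psi_1$ are the constant $1$ and a function with mean $a$ and standard deviation $b$. So the restriction $\Psi_0$ of $\Psi_1$ to their span satisfies $\Psi_0\Psi_0^*\le(1+2a^2)P+2b^2Q$. Take $k$th tensor powers and compress to the orthogonal complement of the constants. Since $2b^2\le1$ for large $n$, the resulting operator has norm at most $2b^2(1+2a^2)^{k-1}\le C/n$.

(d) All these quantities vanish in the unconditional case, so let $n\to\infty$. Suppose that $Z_1,\ldots,Z_k$ are i.i.d.\ and $\bE Z_1^p=1+O(\epsilon/k)$ for $p\le4$, where $\epsilon\to0$. Then $(\bE Z_1^p)^k-1=k(\bE Z_1^p-1)+O(\epsilon^2)$. Therefore
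\[
\bE\,\mathsf p(Z_1\cdots Z_k)=k\,\bE\,\mathsf p(Z_1)+O(\epsilon^2)
\]
for polynomials $\mathsf p$ of degree at most four with bounded coefficients and $\mathsf p(1)=0$.

First let $Z_1$ be a uniformly chosen eigenvalue of $\Sigma_1$. It equals $1+\gamma$ with probability $1/n$, and $1-\gamma/(n-1)$ otherwise. Take $\epsilon=\delta$ and the polynomials $(t-1)^2$, $t(t-1)^2$ and $(t-1)^2(t-1-\gamma)^2$. This gives the claims on $X$.

Next take $Z_1=u^*\Sigma_1u/(1+a^2)$, $\epsilon=\delta/n$, and the polynomials $(t-1)^2$ and $(t-1)^4$. The claims on $h$ follow from \eqref{eq-Sigma}, (A1) and $(1+a^2)^k\to1$.
\end{proof}

The next lemma bounds bilinear forms with the sharp constant $\kappa$, which can be much smaller than $\lambda N$. We write $\|\cdot\|_{S_p}$ for the Schatten norms.

\begin{lemma}\label{Lem-form}
For a deterministic matrix $A$, let $K_A$ be the operator on $\cH$ with kernel $N|x^*Ax'|^2$. Then $\|K_A\|_{S_p}\le\|A\|^2\|K\|_{S_p}$ for $1\le p\le\infty$. Moreover,
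\[
\bE|x^*Ax|^2\le C|A|_2^2,\qquad \bE|x^*Ax'|^2\le\frac{C\|A\|^2}{N},\qquad \bE|x^*Ax'|^4\le\frac{\kappa\|A\|^4}{N^2}.
\]
\end{lemma}

\begin{proof}
We have $K_A=\Psi\mathcal L\Psi^*$, where $\mathcal L(B)=ABA^*$ has norm at most $\|A\|^2$. H\"older's inequality and $\|\Psi\|_{S_{2p}}^2=\|K\|_{S_p}$ give the first claim. The other three follow from $\|\Psi\|^2=\|K\|$, from the case $p=\infty$, and from the case $p=2$, respectively.
\end{proof}

We now turn to the resolvent. By conjugation it suffices to consider $\eta=\im z>0$. We write $U\lesssim V$ if $|U|\le C_z(1+\tau_\alpha)^C(1+\tau_\beta)^CV$, where $C_z$ is locally bounded on $\bC^+$ and $\alpha,\beta$ are the free sample indices, if any. The same factors are allowed in $o(\cdot)$ terms, which are otherwise uniform in $\alpha,\beta$ and locally uniform in $z$. By \eqref{eq-ratio}, summing over a sample index costs a factor $O(N)$.

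Let $R_\alpha$ and $R_{\alpha\beta}$ be the resolvents with the indicated samples removed. Put
\[
q_\alpha=x_\alpha^*R_\alpha x_\alpha,\qquad q_{\alpha\beta}=x_\alpha^*R_{\alpha\beta}x_\alpha,\qquad b_\alpha=\frac{\tau_\alpha}{1+\tau_\alpha q_\alpha}.
\]
The rank one perturbation formula gives
\begin{equation}\label{eq-rank}
R=R_\alpha-b_\alpha R_\alpha x_\alpha x_\alpha^*R_\alpha,\qquad I+zR=\sum_\alpha b_\alpha x_\alpha x_\alpha^*R_\alpha .
\end{equation}
The convex cone $\cS=\{q:\im q\ge0,\ \im(zq)\ge0\}$ contains the value at $z$ of the Stieltjes transform of any probability measure on $[0,\infty)$. For $\tau\ge0$ it is invariant under $q\mapsto q/(1+\tau q)$, and $|1+\tau q|\ge\eta/|z|$ on it. Hence $b_\alpha\lesssim1$, and the functions
\begin{equation}\label{eq-Phi}
\Phi(q)=q,\qquad \Phi(q)=\frac{\tau_\alpha}{1+\tau_\alpha q},\qquad \Phi(q)=\log(1+\tau_\alpha q)
\end{equation}
satisfy $|\Phi'|+|\Phi''|\lesssim1$ on $\cS$.

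By \eqref{eq-MP}, $1/s=W/s-z\lesssim1$. Also $1+\gamma W=s((1+\gamma)W/s-z)$ has modulus at least $|s|\eta$, because $\im(W/s)\le0$ and $1+\gamma\ge0$. For $t\in[0,1]$, the point $s-sw_\beta t=(1-t)s+ts/(1+\tau_\beta s)$ lies in $\cS$, and
\begin{equation}\label{eq-pair-id}
1+\tau_\alpha(s-sw_\beta t)=(1+\tau_\alpha s)(1-w_\alpha w_\beta t).
\end{equation}
So $\omega$ and $\phi_{\alpha\beta}$ are well defined and analytic, with $\omega\lesssim1$ and $\phi_{\alpha\beta}\lesssim G_{\alpha\beta}$.

For $B=R-R_\alpha$ or $B=R_\alpha-R_{\alpha\beta}$, formula \eqref{eq-rank} and Lemmas \ref{Lem-vector}(a) and \ref{Lem-form} give
\begin{equation}\label{eq-remove}
\bE|x^*Bx|\lesssim\frac1N,\qquad \bE|x^*Bx|^2\lesssim\frac{\kappa}{N^2},\qquad \bE|x^*Bx'|^4\lesssim\frac{\lambda\kappa}{N^3}.
\end{equation}
We shall often use that $1/N\le\sigma^2/N\le r$ and $r/n\le\sigma^2/N$. By Lemma \ref{Lem-vector}(a) and (A1), $r\to0$.

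\begin{proposition}\label{Prop-res}
Let $q=x^*Rx$. Then
\begin{gather}
\Var q\lesssim\sigma^2/N,\qquad |\bE q-s|+|\bE\tr R-s|\lesssim r,\label{eq-P1}\\
\bE[q|x]-\bE q=-s\omega\,h(x)+o_{L^2}(\sigma/\sqrt N),\qquad \bE q-\bE\tr R=-s\omega\delta+o(r).\label{eq-P2}
\end{gather}
If $\sigma\to\infty$, then also
\begin{equation}\label{eq-P3}
N^2\,\bE|x^*Rx'-s\,x^*x'|^4=o(\sigma^2).
\end{equation}
\end{proposition}

\begin{proof}
Write $R^\circ=R-\bE R$ and $e^2=\Var q$.

\medskip\noindent{\bf Step 1.} We bound the fluctuation of $R$. By Lemma \ref{Lem-ES}, \eqref{eq-rank} and Lemma \ref{Lem-vector}(a), for fixed vectors $v,v'$,
\begin{equation}\label{eq-iso}
\bE|v^*R^\circ v'|^2\le\sum_\alpha\bE|b_\alpha|^2|v^*R_\alpha x_\alpha|^2|x_\alpha^*R_\alpha v'|^2\lesssim\lambda\|v\|^2\|v'\|^2 .
\end{equation}
Let $V(x)=\bE[|x^*R^\circ x|^2\,|\,x]$. Then \eqref{eq-iso} and \eqref{eq-remove} give
\begin{equation}\label{eq-V}
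V(x)\lesssim\lambda,\qquad \bE V(x)\lesssim\kappa/N .
\end{equation}
The same bounds hold with $R_\alpha$ in place of $R$.

\medskip\noindent{\bf Step 2.} We bound $e^2=\bE V(x)+\Var(x^*\bE R\,x)$. The matrices $\bE R$ and $\bE R_\alpha$ commute with all tensor products of $k$ permutation matrices, so they belong to $\cA$. In the unconditional case they also commute with sign changes in each factor, so they are scalar. In that case $e^2\lesssim\kappa/N$ and $X=0$, and \eqref{eq-P2} is trivial.

Now let $n\to\infty$. Put
\[
\hat b=\frac1N\sum_\alpha\bE b_\alpha,\qquad \hat R=(\hat b\Sigma-z)^{-1}\in\cA,\qquad \hat s=\frac1{\hat b-z},\qquad \hat s_\gamma=\frac1{(1+\gamma)\hat b-z}.
\]
Since $\im\hat b\le0$, the last three have norm at most $1/\eta$. Two uses of the resolvent identity give
\begin{equation}\label{eq-hatR}
\hat R=\hat s-\hat s\hat bX\hat R=\hat s-\hat s\hat b\hat s_\gamma X+\hat s\hat b^2\hat s_\gamma X(X-\gamma)\hat R .
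\end{equation}
Take expectations in the second identity of \eqref{eq-rank}, and use $\bE x_\alpha x_\alpha^*R_\alpha=N^{-1}\Sigma\,\bE R_\alpha$. This yields
\[
I-(\hat b\Sigma-z)\bE R=\sum_\alpha\bE\big[(b_\alpha-\bE b_\alpha)x_\alpha x_\alpha^*R_\alpha\big]+\frac1N\sum_\alpha(\bE b_\alpha)\,\Sigma\,\bE(R_\alpha-R).
\]
Hence, for every deterministic $B$,
\begin{multline}\label{eq-dual}
\tr B(\hat R-\bE R)=\frac1N\sum_\alpha\Cov\big(b_\alpha,\,x_\alpha^*R_\alpha B\hat Rx_\alpha\big)\\
+\frac1{N^2}\sum_\alpha(\bE b_\alpha)\,\bE\big[b_\alpha x_\alpha^*R_\alpha B\hat R\Sigma R_\alpha x_\alpha\big].
\end{multline}
By \eqref{eq-remove}, $\Var b_\alpha\lesssim\Var q_\alpha\lesssim e^2+\kappa/N^2$. By Lemma \ref{Lem-form}, the first term on the right of \eqref{eq-dual} is $\lesssim(e+\sqrt\kappa/N)|B|_2$. The second is $\lesssim\|\Sigma\||B|_2/N\le\sqrt{\lambda/N}\,|B|_2$. With \eqref{eq-hatR} and Lemma \ref{Lem-vector}(d) we obtain
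\[
|\bE R-\hat R|_2^2\lesssim e^2+\kappa/N,\qquad |\bE R-\hat s|_2^2\lesssim e^2+r .
\]
Lemma \ref{Lem-vector}(c), applied to $\bE R-\hat s$, now gives
\begin{equation}\label{eq-boot}
e^2\lesssim\frac{\sigma^2}N+\frac{e^2}n .
\end{equation}
For large $n$ the last term can be absorbed. Thus
\begin{equation}\label{eq-ER}
e^2\lesssim\sigma^2/N,\qquad |\bE R-\hat R|_2^2\lesssim\sigma^2/N,\qquad |\bE R-\hat s|_2^2\lesssim r .
\end{equation}

\medskip\noindent{\bf Step 3.} We finish the proof of \eqref{eq-P1}. We have $\bE q-\bE\tr R=\tr(X\bE R)$. This is zero in the unconditional case. Otherwise it is $\lesssim\sqrt{\delta r}\le r$, by \eqref{eq-ER} and $\tr X=0$. By \eqref{eq-remove}, also $\bE q_\alpha-\bE\tr R\lesssim r$.

Let $\varphi_\alpha(t)=\tau_\alpha t/(1+\tau_\alpha t)$. Then $\varphi_\alpha(q_\alpha)-\varphi_\alpha(t)=b_\alpha(q_\alpha-t)/(1+\tau_\alpha t)$. Taking $t=\bE q_\alpha$ and the trace in \eqref{eq-rank}, we get
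\begin{equation}\label{eq-self}
1+z\,\bE\tr R=\frac1N\sum_\alpha\Big(\varphi_\alpha(\bE q_\alpha)+\frac{\Cov(b_\alpha,q_\alpha)}{1+\tau_\alpha\bE q_\alpha}\Big).
\end{equation}
The covariances are $\lesssim\sigma^2/N\le r$. So $\bE\tr R$ solves \eqref{eq-MP} up to an error $\lesssim r$. By Jensen's inequality, $\im\tr R\ge\eta/(|z|+\tr M)^2$, and $\tr M=N^{-1}\sum_\alpha\tau_\alpha$ is bounded. Lemma \ref{Lem-stab} gives $\bE\tr R-s\lesssim r$, which proves \eqref{eq-P1}.

\medskip\noindent{\bf Step 4.} We prove \eqref{eq-P2} for $n\to\infty$. By \eqref{eq-P1}, $\hat b=W/s+o(1)$. Hence $\hat s\hat b\hat s_\gamma=s\omega+o(1)$. By \eqref{eq-hatR} and Lemma \ref{Lem-vector}(d),
\begin{equation}\label{eq-lin}
|\hat R-\hat s+s\omega X|_2^2=o(\delta).
\end{equation}
By Lemma \ref{Lem-vector}(c) and \eqref{eq-ER}, the variance of $x^*(\bE R+s\omega X)x$ is $\lesssim n^{-1}(o(\delta)+\sigma^2/N)=o(\sigma^2/N)$. This is the first claim.

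By \eqref{eq-lin}, $\tr(X\hat R)=-s\omega\delta+o(\delta)$. It remains to show that \eqref{eq-dual} is $o(r)$ for $B=X$. Its second term is $\lesssim\sqrt{\lambda\delta/N}=o(r)$. For the first, split $R_\alpha$ into its mean and its centered part. Since $X$ and $\hat R$ commute, Lemma \ref{Lem-vector}(c),(d) and \eqref{eq-iso} give
\[
\Var(x^*R_\alpha X\hat Rx)\lesssim\frac\delta n+\lambda\,\bE\|Xx\|^2=\frac\delta n+\lambda\tr(\Sigma X^2)=o(\delta).
\]
Since $\Var b_\alpha\lesssim r$, the first term is also $o(r)$.

\medskip\noindent{\bf Step 5.} We prove \eqref{eq-P3}. Let $\bE_\alpha$ be the conditional expectation given $x,x',x_1,\ldots,x_\alpha$. Then $x^*R^\circ x'=\sum_\alpha d_\alpha$, where $d_\alpha=(\bE_\alpha-\bE_{\alpha-1})x^*(R-R_\alpha)x'$. By \eqref{eq-remove}, $\sum_\alpha\bE|d_\alpha|^4\lesssim\lambda\kappa/N^2$. Moreover,
\[
\bE_{\alpha-1}|d_\alpha|^2\lesssim\bE_{\alpha-1}\big[|x^*R_\alpha x_\alpha|^2|x_\alpha^*R_\alpha x'|^2\big]=N^{-2}\,\bE_{\alpha-1}\big[(K_{R_\alpha}K_{R_\alpha})(x,x')\big],
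\]
where the last bracket contains the kernel of the operator product. By Lemma \ref{Lem-form}, the $L^2$ norm of this kernel is at most $\|K_{R_\alpha}\|_{S_4}^2\lesssim(\Tr K^4)^{1/2}$. Lemmas \ref{Lem-mart} and \ref{Lem-vector}(b) give
\[
N^2\,\bE|x^*R^\circ x'|^4\lesssim\Tr K^4+\lambda\kappa=o(\sigma^2).
\]

Next let $B=\bE R-(\bE\tr R)I$, which vanishes in the unconditional case. If $n\to\infty$, then $B\in\cA$, $\|B\|\lesssim1$ and $|B|_2^2\lesssim r$. Therefore
\[
\bE\|Bx\|^2=|B|_2^2+\tr(XB^*B)\lesssim r,\qquad \Var(x^*B^*Bx)\lesssim r/n .
\]
Since $\delta^2=k\gamma^2\delta/n$ and $\kappa\le N$, we have $Nr^2\le Ck\sigma^2$. By Lemma \ref{Lem-vector}(a),
\[
N^2\,\bE|x^*Bx'|^4\le\lambda N\,\bE\|Bx\|^4\lesssim\lambda N(r^2+r/n)\lesssim k\lambda\sigma^2=o(\sigma^2).
\]
Finally, $N^2\bE|(\bE\tr R-s)x^*x'|^4\lesssim r^4\kappa=o(\sigma^2)$. The three bounds together give \eqref{eq-P3}.
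\end{proof}

The next proposition describes how one sample acts on another. Both the mean and the fluctuations follow from it.

\begin{proposition}\label{Prop-pair}
Suppose that $\sigma\to\infty$. For $\alpha\ne\beta$ and each $\Phi$ in \eqref{eq-Phi},
\[
\Phi(q_\alpha)-\Phi(q_{\alpha\beta})=\Phi(s-sw_\beta G_{\alpha\beta})-\Phi(s)+o_{L^2}(\sigma/N).
\]
\end{proposition}

\begin{proof}
Put $\chi=(x_\alpha^*R_{\alpha\beta}x_\beta)(x_\beta^*R_{\alpha\beta}x_\alpha)$, and
\[
j=q_\alpha-q_{\alpha\beta}=-\frac{\tau_\beta\,\chi}{1+\tau_\beta q_{\beta\alpha}},\qquad j_0=-sw_\beta G_{\alpha\beta}=-\frac{\tau_\beta\,s^2G_{\alpha\beta}}{1+\tau_\beta s}.
\]
The error to be estimated is $j\int_0^1\Phi'(q_{\alpha\beta}+tj)\,dt-j_0\int_0^1\Phi'(s+tj_0)\,dt$. Both segments lie in $\cS$, so this error is
\[
\lesssim|j-j_0|+G_{\alpha\beta}|q_{\alpha\beta}-s|\lesssim|\chi-s^2G_{\alpha\beta}|+G_{\alpha\beta}\big(|q_{\alpha\beta}-s|+|q_{\beta\alpha}-s|\big).
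\]
By \eqref{eq-remove}, the bounds on $q$ in \eqref{eq-P1} and the bound \eqref{eq-P3} remain true with $R_{\alpha\beta}$ in place of $R$. Also, $(R_{\alpha\beta},x_\alpha,x_\beta)$ has the same law as $(R_{\alpha\beta},x,x')$. So H\"older's inequality, \eqref{eq-P3} and Lemma \ref{Lem-form} give $\chi-s^2G_{\alpha\beta}=o_{L^2}(\sigma/N)$. Integrating first over $x_\beta$, we also get
\[
\bE\,G_{\alpha\beta}^2|q_{\alpha\beta}-s|^2\le\frac{2\lambda}N\Var q_{\alpha\beta}+\frac{2\kappa}{N^2}|\bE q_{\alpha\beta}-s|^2=o(\sigma^2/N^2).
\]
The term with $q_{\beta\alpha}$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm}]
Let $L=\Tr\log(M-z)$, with the principal branch, so that $\Tr R=-L'$. Let $L_\alpha$ be the same quantity without the sample $\alpha$. Then
\begin{equation}\label{eq-L}
L-L_\alpha=\log(1+\tau_\alpha q_\alpha).
\end{equation}
Indeed, both sides have the same exponential, are continuous in $\tau_\alpha\ge0$, and vanish at $\tau_\alpha=0$.

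\medskip\noindent{\bf Step 1.} We prove (i). The bound on the mean is in \eqref{eq-P1}. By Lemma \ref{Lem-ES} and \eqref{eq-L},
\[
\Var L\le\sum_\alpha\Var\log(1+\tau_\alpha q_\alpha)\lesssim\sigma^2 .
\]
Cauchy's formula on the circle of radius $\eta/2$ around $z$ gives $\Var\Tr R\lesssim\sigma^2$.

Since $|\Tr R-\Tr R_\alpha|\le1/\eta$, Azuma's inequality gives $\bP(|\tr R-\bE\tr R|>t)\le4e^{-c_zt^2N}$ for some $c_z>0$. This is summable over all pairs $(n,k)$. Hence $\tr R-s\to0$ almost surely on a countable dense set of $z$. As $F_N\to F_c$, we get $F^M\to F_c$ almost surely.

By Lemma \ref{Lem-vector}(b), $k\to\infty$ implies $\sigma\to\infty$. From now on we assume that $\sigma\to\infty$. Then $1/N=o(r)$ and $\sigma/N=o(r)$.

\medskip\noindent{\bf Step 2.} We compute $\Cov(b_\alpha,q_\alpha)$. Reveal $x_\alpha$ first and then the other samples one at a time. Let $\Delta_\beta$ be the martingale difference operator for $x_\beta$. Then
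\[
\Cov(b_\alpha,q_\alpha)=\Cov\big(\bE[b_\alpha|x_\alpha],\bE[q_\alpha|x_\alpha]\big)+\sum_{\beta\ne\alpha}\bE[\Delta_\beta b_\alpha\,\Delta_\beta q_\alpha].
\]
By (A3), $\delta/n=o(r)$. So \eqref{eq-P2}, \eqref{eq-remove} and Lemma \ref{Lem-vector}(d) give $\Var\bE[q_\alpha|x_\alpha]=o(r)$. As $\Var b_\alpha\lesssim r$, the first term is $o(r)$.

The operator $\Delta_\beta$ is a contraction on $L^2$ and annihilates $\Phi(q_{\alpha\beta})$. The main term in Proposition \ref{Prop-pair} is a function of $(x_\alpha,x_\beta)$ and is $\lesssim G_{\alpha\beta}$. Its $L^2$ norm is thus $\lesssim\sigma/N$, while its conditional mean given $x_\alpha$ has $L^2$ norm $\lesssim\|K\|/N=o(\sigma/N)$. Using \eqref{eq-pair-id}, and writing $y_{\alpha\beta}=w_\alpha w_\beta G_{\alpha\beta}$, we obtain
\[
\Delta_\beta q_\alpha=-sw_\beta G_{\alpha\beta}+o_{L^2}(\sigma/N),\qquad \Delta_\beta b_\alpha=\frac{w_\alpha}{s}\,\frac{y_{\alpha\beta}}{1-y_{\alpha\beta}}+o_{L^2}(\sigma/N).
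\]
Therefore
\begin{equation}\label{eq-covbq}
\Cov(b_\alpha,q_\alpha)=-\sum_{\beta\ne\alpha}\bE\frac{y_{\alpha\beta}^2}{1-y_{\alpha\beta}}+o(r).
\end{equation}

\medskip\noindent{\bf Step 3.} We prove (ii). Let $D=\bE\tr R-s$. By \eqref{eq-P2} and \eqref{eq-remove}, $\bE q_\alpha-s=D-s\omega\delta+o(r)$, and this is $\lesssim r$. In \eqref{eq-self}, expand $\varphi_\alpha$ at $s$ and insert \eqref{eq-covbq}. Then subtract \eqref{eq-MP} and multiply by $s'$. Since $N^{-1}\sum_\alpha\varphi_\alpha'(s)s'=W'$, the result is
\[
zs'D=W'(D-s\omega\delta)-\frac1N\sum_{\alpha\ne\beta}\frac{s'}{1+\tau_\alpha s}\,\bE\frac{y_{\alpha\beta}^2}{1-y_{\alpha\beta}}+o(r).
\]
Differentiating \eqref{eq-MP} gives $W'-zs'=s$. Also $s'/(1+\tau_\alpha s)=sw_\alpha'/w_\alpha$. Dividing by $s$, we get
\[
D=\delta\,\omega W'+\frac1N\sum_{\alpha<\beta}\Big(\frac{w_\alpha'}{w_\alpha}+\frac{w_\beta'}{w_\beta}\Big)\bE\frac{y_{\alpha\beta}^2}{1-y_{\alpha\beta}}+o(r)=\cM(z)+o(r).
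\]
The standard deviation of $\tr R$ is $\lesssim\sigma/N=o(r)$, so the expansion in (ii) follows.

To see that the rate is exact, take $z=t(1+\mathrm i)$ with $t$ large. Since $(F_N)$ is tight, $zs\to-1$ and $z^2s'\to1$ as $t\to\infty$, uniformly in $N$. On this ray $|1+\tau q|\ge2^{-1/2}$ for $q\in\cS$. Hence the quantities
\[
zw_\alpha+\tau_\alpha,\qquad z^2w_\alpha'-\tau_\alpha,\qquad (1-y_{\alpha\beta})^{-1}-1
\]
are bounded by $\epsilon(t)(1+\tau_\alpha)^C(1+\tau_\beta)^C$, where $\epsilon(t)\to0$. Substituting in \eqref{eq-mean} gives
\[
-z^3\cM(z)=\delta\,(c^2m_1^2+\epsilon_1)+z^{-2}\,\frac\kappa N\,(c^2m_2^2+\epsilon_2),
\]
where $\epsilon_1,\epsilon_2$ are arbitrarily small once $t$ and $N$ are large. If $m_1>0$, then $m_2>0$. Since $z^{-2}$ is purely imaginary, the two terms cannot cancel. So $\liminf|\cM(z)|/r>0$ for every large fixed $t$.

\medskip\noindent{\bf Step 4.} We approximate $\Tr R$ by a $U$-statistic. Let $g_\alpha=\bE[q_\alpha|x_\alpha]-\bE q_\alpha$. By \eqref{eq-P2} and \eqref{eq-remove}, $g_\alpha=-s\omega h(x_\alpha)+o_{L^2}(\sigma/\sqrt N)$. As $|g_\alpha|\le2/\eta$,
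\[
\bE|g_\alpha|^4\lesssim\bE h^4+\bE|g_\alpha+s\omega h(x_\alpha)|^2=o(\sigma^2/N).
\]
By \eqref{eq-V}, $\bE[\Var(q_\alpha|x_\alpha)^2]\lesssim\lambda\kappa/N=o(\sigma^2/N)$. Expand \eqref{eq-L} to first order at $\bE q_\alpha$ and condition on $x_\alpha$. The remainder is $\lesssim\Var(q_\alpha|x_\alpha)+|g_\alpha|^2$, and the linear coefficient is $w_\alpha/s+o(1)$. Hence
\[
\bE[L|x_\alpha]-\bE L=-\omega w_\alpha h(x_\alpha)+o_{L^2}(\sigma/\sqrt N).
\]
These errors are centered and independent, so their sum is $o_{L^2}(\sigma)$.

For $\Phi(q)=\log(1+\tau_\alpha q)$, let $\ell_{\alpha\beta}=\Phi(s-sw_\beta G_{\alpha\beta})-\Phi(s)$. By \eqref{eq-pair-id}, this is an analytic logarithm of $1-y_{\alpha\beta}$, so $\ell_{\alpha\beta}'=-\phi_{\alpha\beta}$. Put $Z=L-\sum_{\alpha<\beta}Q_\alpha Q_\beta\ell_{\alpha\beta}$. Then $\bE[Z|x_\alpha]=\bE[L|x_\alpha]$. By \eqref{eq-L} and Proposition \ref{Prop-pair},
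\[
Q_\alpha Q_\beta Z=Q_\alpha Q_\beta\big(\Phi(q_\alpha)-\Phi(q_{\alpha\beta})-\ell_{\alpha\beta}\big)=o_{L^2}(\sigma/N).
\]
Lemma \ref{Lem-ES} now gives
\[
L-\bE L=-\sum_\alpha\omega w_\alpha h(x_\alpha)+\sum_{\alpha<\beta}Q_\alpha Q_\beta\ell_{\alpha\beta}+o_{L^2}(\sigma).
\]
All terms are analytic in $z$, and the error bound is locally uniform. By Cauchy's formula,
\begin{equation}\label{eq-U}
\Tr R-\bE\Tr R=\sum_\alpha(\omega w_\alpha)'h(x_\alpha)+\sum_{\alpha<\beta}Q_\alpha Q_\beta\phi_{\alpha\beta}+o_{L^2}(\sigma).
\end{equation}
Distinct summands on the right are uncorrelated. Since $\phi_{\alpha\beta}\lesssim G_{\alpha\beta}$, the operator on $\cH$ with kernel $\phi_{\alpha\beta}$ has norm $\lesssim\|K\|/N$. So $Q_\alpha Q_\beta\phi_{\alpha\beta}$ differs from $\phi_{\alpha\beta}$ by $\lesssim1/N=o(\sigma/N)$ in $L^2$. Together with Lemma \ref{Lem-vector}(d), this proves the covariance formula in (iii).

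\medskip\noindent{\bf Step 5.} We prove asymptotic normality. By \eqref{eq-U} and the Cram\'er--Wold device, it suffices to consider real sums
\[
\sum_\alpha U_\alpha(x_\alpha),\qquad U_\alpha=t_\alpha h+\sum_{\beta<\alpha}\psi_{\alpha\beta}(\cdot,x_\beta)\in\cH .
\]
Here $t_\alpha\lesssim1$, and $\psi_{\alpha\beta}$ is obtained by centering, in both variables, a symmetric kernel that is $\lesssim|x^*x'|^2$. By Lemma \ref{Lem-vector} and $G\le1$, each $\psi=\psi_{\alpha\beta}$ has operator norm $\lesssim1/N$ and satisfies
\[
\bE\psi(x,x')^2+\bE\psi(x,x')^4\lesssim\frac{\kappa}{N^2},\qquad \bE\|\psi(\cdot,x)\|_\cH^4\lesssim\frac{\lambda\kappa}{N^3}.
\]
The variables $U_\alpha(x_\alpha)$ are martingale differences with conditional variances $\|U_\alpha\|_\cH^2$. Applying Lemma \ref{Lem-mart} conditionally on $x_\alpha$, we get
\[
\bE U_\alpha(x_\alpha)^4\lesssim\bE h^4+\frac{\lambda\kappa}N+\frac\kappa N\lesssim\frac{\sigma^2}N .
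\]
The sum of these fourth moments is therefore $o(\sigma^4)$.

Let $U_\alpha^\beta=U_\alpha-\psi_{\alpha\beta}(\cdot,x_\beta)$. It does not depend on $x_\beta$, and $\bE\|U_\alpha^\beta\|_\cH^2\lesssim\sigma^2/N$. The difference
\[
\|U_\alpha\|_\cH^2-\|U_\alpha^\beta\|_\cH^2=2\langle U_\alpha^\beta,\psi_{\alpha\beta}(\cdot,x_\beta)\rangle+\|\psi_{\alpha\beta}(\cdot,x_\beta)\|_\cH^2
\]
has second moment $\lesssim N^{-2}\bE\|U_\alpha^\beta\|_\cH^2+\lambda\kappa/N^3\lesssim\sigma^2/N^3$. By Lemma \ref{Lem-ES}, $\Var\|U_\alpha\|_\cH^2\lesssim\sigma^2/N^2$. Thus $\sum_\alpha\|U_\alpha\|_\cH^2$ has standard deviation $\lesssim\sigma=o(\sigma^2)$. The second part of Lemma \ref{Lem-mart} completes the proof.
\end{proof}

It remains to specialize to i.i.d.\ entries. Let $u'=\y'/\|\y'\|$ be an independent copy of $u$, so that $\kappa_1=n^2\bE|u^*u'|^4$. As $n\to\infty$, the event $\y=0$ has exponentially small probability. Conditioning on its complement does not affect the asymptotics below.

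\begin{proof}[Proof of Corollary \ref{Coro1}]
(a) By the central limit theorem and the law of large numbers, $\sum_iu_i$ converges in law to a centered complex Gaussian $g$ with $\bE|g|^2=1$ and $\bE g^2=\bE\xi^2$. Its modulus is at most the sum of the moduli of the self-normalized sums of the real parts and of the imaginary parts. By Lemma \ref{Lem-sn}(a), all moments of $T$ are bounded. Hence $\gamma\to0$ and
\begin{equation}\label{eq-nu}
\nu\to\Var|g|^2=1+|\bE\xi^2|^2 .
\end{equation}
Finite variance also gives $\vartheta\le\bE\max_i|u_i|^2\to0$. So (A1)--(A3) hold if $k=O(n)$.

As is usual for self-normalized sums (see \cite{GGM,AT}), we write $\|\y\|^{-2}=\int_0^\infty e^{-t\|\y\|^2}dt$. This gives
\[
\gamma=n(n-1)\bE u_1\bar u_2=\frac{n(n-1)}{1-\bP(\xi=0)^n}\int_0^\infty\big|\bE\xi e^{-t|\xi|^2}\big|^2\big(\bE e^{-t|\xi|^2}\big)^{n-2}dt .
\]
The integral is finite for $n=2$, so the range $t\ge t_0$ contributes an exponentially small amount for each $t_0>0$. If $\bE|\xi|^3<\infty$, then $\bE\xi e^{-t|\xi|^2}=-\mu t+o(t)$ and $\bE e^{-t|\xi|^2}=1-t+o(t)$ as $t\to0$. Rescaling $t$ by $n$ and using dominated convergence, we obtain $\gamma=(2|\mu|^2+o(1))/n$. Thus $\delta=(4|\mu|^4+o(1))k/n^3$.

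Now let $\bE|\xi|^4<\infty$. The normalized i.i.d.\ sum $n^{-1/2}\y^*\y'$ converges, with its fourth absolute moment, to a centered Gaussian $g'$ with $\bE|g'|^2=1$ and $\bE g'^2=|\bE\xi^2|^2$. By Chernoff's bound, $\bP(\|\y\|^2<n/2)$ is exponentially small. So $n^2|u^*u'|^4$ is uniformly integrable, and $\kappa_1\to\bE|g'|^4=2+|\bE\xi^2|^4$. This gives the formula for $r$.

(b) Here $\y$ is unconditional, so (A1) and (A3) hold. We have $\vartheta<1$ for each $n\ge2$, and $\vartheta\to0$ as $n\to\infty$. For $n=2$, we have $\vartheta>1/2$ if $|\xi|$ is not constant. This gives (A2). In the complex Gaussian case $u$ is uniform on the sphere, and $\kappa_1=2n/(n+1)$.

(c) Again $\y$ is unconditional. Lemma \ref{Lem-sn}(b), applied conditionally on the number of nonzero entries, gives $\vartheta\to1-a/2$. So (A2) holds. By symmetry,
\[
\frac{\kappa_1}{n}=n\Big(n(\bE u_1^4)^2+3n(n-1)(\bE u_1^2u_2^2)^2\Big)=\vartheta^2+\frac{3(1-\vartheta)^2}{n-1},
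\]
and $r=(\kappa_1/n)^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro2}]
We first evaluate \eqref{eq-mean} and \eqref{eq-cov}. Define $\zeta=\zeta(z)$ by $z=1+c+\sqrt c(\zeta+\zeta^{-1})$ and $|\zeta|<1$. For $\tau_\alpha\equiv1$, equation \eqref{eq-MP} gives $w_\alpha\to-\zeta/\sqrt c$ and $W\to-\sqrt c\,\zeta$. We have
\[
z-(1+c+2\sqrt c\cos t)=\sqrt c\,\zeta^{-1}(1-\zeta e^{\mathrm it})(1-\zeta e^{-\mathrm it}).
\]
Taking the logarithmic derivative in $z$, we see that the coefficient $f_p$ of the function $(\cdot-z)^{-1}$ is $e_p(z):=(\zeta^p)'/p$.

In case (a), $\kappa\le C^k=o(n^{k-4})$ because $k\ge5$. Thus $r\sim\delta\sim4|\mu|^4k/n^3$ and $\sigma^2\sim4|\mu|^4kn^{k-4}\to\infty$. The sums over pairs in \eqref{eq-mean} and \eqref{eq-cov} are $O(\kappa/N)$ and $O(\kappa)$ respectively, so they are negligible. Using $\gamma\to0$ and \eqref{eq-nu}, we get
\begin{equation}\label{eq-lim-a}
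\cM(z)/r\to c\,e_2(z),\qquad \mathcal C(z_1,z_2)/\sigma^2\to4c(1+|\bE\xi^2|^2)\,e_2(z_1)e_2(z_2).
\end{equation}

In case (b), $\delta=0$. The ratio $\bE|u^*u'|^6/\bE|u^*u'|^4$ tends to zero as $n\to\infty$, by the uniform integrability shown above. For each admissible $n$ it is less than one. Otherwise $|u^*u'|\in\{0,1\}$ almost surely, and then $\kappa_1=n$, contrary to Lemma \ref{Lem-vector}(a). Taking $k$th powers gives $\bE G^3=o(\bE G^2)$. So the denominator of $\phi_{\alpha\beta}$ may be replaced by $1$, and
\begin{equation}\label{eq-lim-b}
\cM(z)/r\to e_4(z),\qquad \mathcal C(z_1,z_2)/\sigma^2\to2e_2(z_1)e_2(z_2).
\end{equation}

To pass to smooth functions, we need the bounds of Theorem \ref{Thm}(i) near the real axis. They were proved in Steps 1--3 of Proposition \ref{Prop-res} and Step 1 of Theorem \ref{Thm}. Every estimate there holds for all $z\in\bC^+$ with $C_z=C(1+|z|+1/\eta)^C$, except for the absorption in \eqref{eq-boot}. In case (b) this absorption is not used. In case (a), $n^{-4}=O(\sigma^2/N)$, and we can instead iterate \eqref{eq-boot} four times, starting from $e^2\le\eta^{-2}$. So in both cases, for $z$ in a bounded set,
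\begin{equation}\label{eq-poly}
r^{-1}|\bE\tr R-s|+\sigma^{-2}\Var\Tr R\le C|\im z|^{-C}.
\end{equation}

The Helffer--Sj\"ostrand formula \cite[Section 2.2]{Davies} reads $f(t)=\pi^{-1}\int_\bC\bar\partial\tilde f(z)(t-z)^{-1}d^2z$. The extension $\tilde f$ can be chosen with compact support, and with $\bar\partial\tilde f$ vanishing on $\bR$ to any prescribed order. Hence
\[
\Tr f(M)=\frac1\pi\int_\bC\bar\partial\tilde f(z)\Tr R(z)\,d^2z,\qquad f_p=\frac1\pi\int_\bC\bar\partial\tilde f(z)\,e_p(z)\,d^2z .
\]
By \eqref{eq-poly} and dominated convergence, Theorem \ref{Thm} together with \eqref{eq-lim-a} and \eqref{eq-lim-b} gives the stated limits of the mean and of the variance. The $L^2$ limits follow, since $\sigma/N=o(r)$.

Finally, cut off a neighborhood of $\bR$ in the first integral and replace the rest by a Riemann sum. By \eqref{eq-poly} and Cauchy's estimates, this approximates $\sigma^{-1}(\Tr f(M)-\bE\Tr f(M))$ arbitrarily well in $L^2$, uniformly in $N$. Theorem \ref{Thm}(iii) then gives the convergence in law.
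\end{proof}

\end{document}
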